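\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{assumA}{Assumption (A)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathbf{I}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Global convergence of a limited-memory BFGS method\\ for generic piecewise differentiable functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

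\begin{document}
\maketitle

\begin{abstract}
The BFGS method can converge to a non-critical point of a convex piecewise linear function. Variants with a convergence guarantee typically add bundles or gradient sampling. We show that for generic piecewise differentiable functions, it suffices to control how many secant pairs are remembered. We consider the unscaled limited-memory BFGS method with an arbitrary Wolfe line search, and let its memory size run periodically through the fixed sequence $0,0,1,1,1,2,2,2,2,\dots,M$. For a locally Lipschitz objective, an accumulation point of the restart points is Clarke critical if the subdifferential there has dimension at most $M$ and the limiting gradients are in general position. Neither convexity nor any assumption on the behavior of the iterates or the updated matrices is needed. The reason is that discarding the oldest pair acts as a simplex pivot, in which the Wolfe condition tests the sign of a multiplier. For almost every perturbation of a max-min function of $m$ twice continuously differentiable functions on $\R^n$, the restart points converge R-linearly to a critical point from every initial point with a bounded level set, provided that $M \geq \min\{n,m-1\}$. If $n+1$ pieces meet at the limit and the line search does not overshoot, then their objective values converge quadratically.
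\end{abstract}

\noindent\textbf{Keywords:} Nonsmooth optimization, Nonconvex optimization, quasi-Newton, L-BFGS, Global convergence

\noindent\textbf{MSC Classification:} 90C30, 90C53, 65K05

\section{Introduction} \label{sec:introduction}

A quasi-Newton method for minimizing $f : \R^n \rightarrow \R$ performs line searches along the directions $-H_k \nabla f(x^k)$, where the matrices $H_k$ are built from the \emph{secant equations}
\begin{align} \label{eq:secant}
    H_{k+1} y^k = s^k, \qquad s^k = x^{k+1} - x^k, \quad y^k = \nabla f(x^{k+1}) - \nabla f(x^k).
\end{align}
The BFGS method uses all previous pairs $(s^k,y^k)$, whereas the limited-memory BFGS (L-BFGS) method \cite{LN1989,NW2006} only keeps the most recent ones. Both were designed for smooth functions. Nevertheless, the BFGS method with a Wolfe line search performs remarkably well on nonsmooth functions \cite{L1982,LO2013}, and Lewis and Overton asked for a proof that, with random initialization, its accumulation points are Clarke critical (\cite{LO2013}, Challenge 7.1).

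For a long time, positive results were limited to special functions, like the Euclidean norm \cite{GL2018} or functions with two affine pieces \cite{XW2017}. Recently, Xie \cite{X2026} proved convergence for several classes of convex functions, including all norms, and local convergence for nondegenerate convex max-functions on $\R^2$. The same work contains a convex piecewise linear function on $\R^2$ for which the BFGS method converges to a non-critical point $\bar{x}$. At this point, zero lies in the affine hull of the subdifferential $\partial f(\bar{x})$, but not in $\partial f(\bar{x})$ itself. Less is known about L-BFGS. For memory size one and the function $a|x_1| + x_2 + \dots + x_n$, Asl and Overton showed that the method can fail with the usual scaling \cite{AO2021} and succeeds without it \cite{AO2026}. Quasi-Newton methods with general guarantees for nonsmooth, nonconvex functions, like \cite{HMM2007,CQ2015,CRZ2020}, obtain their directions from convex combinations of subgradients, which are computed via quadratic subproblems.

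Our starting point is the work of Gebken \cite{G2025} on piecewise differentiable functions. He observed that the BFGS matrices memorize earlier secant equations, and proved two results under unproven assumptions on their behavior. First, the active gradients at the limit of the iterates are linearly dependent, which implies criticality close to a nondegenerate minimum. Second, when started close to such a minimum, the method visits each smooth piece once in its first iterations. Based on this and on an experiment with restarts, he suggested that a bounded amount of memory may be sufficient for convergence. However, memorization only yields information about the \emph{affine} hull of the gradients, so this mechanism cannot distinguish a minimum from a corner like the one in \cite{X2026}. Restarts alone do not change this (Example \ref{ex:restart} below).

In this article, we show that the missing information is obtained by \emph{forgetting}. Assume that $d+1$ smooth pieces meet at such a corner and that L-BFGS keeps exactly $d-1$ pairs. Then its search direction decreases the $d$ most recently visited pieces at the same rate, so a short Wolfe step must end in the remaining piece. This is only possible if the multiplier of that piece is positive. Afterwards, the oldest pair is discarded, and the next iteration tests the next multiplier. In this way, the method tries all edges of the corner, like the simplex method, without ever computing a multiplier. Since $d$ is unknown, we let the memory size run through
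\begin{align} \label{eq:schedule}
    0,0,\ 1,1,1,\ 2,2,2,2,\ \dots,\ \underbrace{M-1,\dots,M-1}_{M+1 \text{ times}},\ M
\end{align}
and then restart. The update formula and the Wolfe conditions are the usual ones. For every choice of Wolfe steps, we prove the following results about the sequence of restart points:
\begin{itemize}
    \item If $f$ is locally Lipschitz, then every accumulation point $\bar{x}$ with $\dim \partial f(\bar{x}) \leq M$ at which the limiting gradients are in general position is Clarke critical (Theorem \ref{thm:criticality}).
    \item If $f$ has finitely many pieces with locally Lipschitz gradients, and if the pieces are in general position and $\dim \partial f \leq M$ on a bounded level set, then an $(\eps^2,\eps)$-Goldstein critical point is found in $O(\eps^{-2})$ iterations. The convergence is linear if, in addition, $f$ is convex with quadratic growth or its critical points are nondegenerate (Theorem \ref{thm:rates}). It is quadratic if $n+1$ pieces meet at the limit and the line search does not overshoot (Theorem \ref{thm:quadratic}).
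    \item For almost every perturbation of a max-min function of $m$ functions of class $\calC^2$, the restart points converge R-linearly to a critical point, provided that the initial level set is bounded and $M \geq \min\{n,m-1\}$ (Theorem \ref{thm:generic}).
\end{itemize}
Arbitrary descent steps may be inserted before each restart. In particular, the standard BFGS method inherits the criticality result if it is periodically interrupted by one pass through \eqref{eq:schedule}.

Varying the memory size has been studied for smooth functions \cite{KON1998}. Restarted methods that project out gradient differences go back to Shor \cite{S1985}. The exchange of gradients resembles Wolfe's nearest point algorithm \cite{W1976}, which computes the multipliers explicitly, and its cyclic order resembles Cunningham's pivot rule \cite{C1979}. For other types of black-box methods, there are results on local nearly linear convergence \cite{DJ2022}, on linear convergence for convex piecewise smooth functions \cite{ZS2025}, and on superlinear convergence to sharp minima with known optimal value \cite{CD2022}.

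We point out the limits of our results. General position cannot be omitted (Example \ref{ex:pentagon}), and it can fail for sums of max-functions, like $\ell_1$-regularized objectives. For such functions, we only obtain a weaker statement (Corollary \ref{cor:values}(b)). The initial matrices of L-BFGS must have their eigenvalues in a fixed compact interval of positive numbers, which excludes the usual scaling unless it is safeguarded. Finally, our rates count line searches instead of function evaluations, and their constants depend on $f$.

Section \ref{sec:preliminaries} introduces the method and the function classes. Criticality is proven in Section \ref{sec:criticality} and the rates in Section \ref{sec:rates}. Section \ref{sec:generic} shows that general position is generic and cannot be dropped, and Section \ref{sec:outlook} lists open questions.

\section{Preliminaries} \label{sec:preliminaries}

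Throughout the article, $f : \R^n \rightarrow \R$ is locally Lipschitz continuous, $\Omega$ is the set of points where it is not differentiable, and $\calL(z) := \{x \in \R^n : f(x) \leq f(z)\}$. The set of \emph{limiting gradients} at $x$ is
\begin{align*}
    D(x) := \Big\{ \lim_{l \rightarrow \infty} \nabla f(x^l) : x^l \rightarrow x,\ x^l \notin \Omega \Big\}.
\end{align*}
The map $D$ has nonempty values, is locally bounded, and has a closed graph. The Clarke subdifferential is $\partial f(x) = \conv D(x)$, and the Clarke directional derivative is $f^\circ(x;p) = \max_{g \in D(x)} g^\top p$ (\cite{C1990}, Theorem 2.5.1 and Proposition 2.1.2). A point $x$ is \emph{critical} if $0 \in \partial f(x)$. We write $\dim \partial f(x)$ for the dimension of the affine hull $\aff \partial f(x) = \aff D(x)$.

\subsection{Limited-memory quasi-Newton methods}

Fix $0 < c_1 < c_2 < 1$. Let $g \in D(x)$ and $g^\top p < 0$. A \emph{Wolfe step} consists of a step length $t \geq 0$ and a vector $g^+ \in D(x + tp)$ with
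\begin{align}
    f(x + tp) &\leq f(x) + c_1 t g^\top p, \label{eq:W1} \tag{W1} \\
    (g^+)^\top p &\geq c_2 g^\top p. \label{eq:W2} \tag{W2}
\end{align}
The steps used in \cite{LO2013,G2025} are the special case $t > 0$, $x + tp \notin \Omega$, $g^+ = \nabla f(x + tp)$, so all our results apply to them. We admit points in $\Omega$ so that the method cannot break down. (Note that $t = 0$ is impossible when $D(x)$ is a singleton.) We say that a step \emph{does not overshoot} if $\tau \mapsto f(x + \tau p)$ is nonincreasing on $[0,t]$.

If $f$ is bounded below, then a Wolfe step exists, and it can be chosen not to overshoot. To see this, let $[0,t]$ be the largest interval starting at $0$ on which $\tau \mapsto f(x + \tau p) - c_1 \tau g^\top p$ is nonincreasing. Then \eqref{eq:W1} holds, and maximality implies $f^\circ(x + tp;p) \geq c_1 g^\top p$. Hence some $g^+ \in D(x + tp)$ satisfies \eqref{eq:W2}.

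For a Wolfe step $s^i = t_i p^i$ with gradient difference $y^i$, we have $(p^i)^\top y^i > 0$ by \eqref{eq:W2}. The \emph{BFGS update} is
\begin{align} \label{eq:BFGS}
    H \mapsto V_i H V_i^\top + t_i \frac{p^i (p^i)^\top}{(p^i)^\top y^i}, \qquad V_i := \id - \frac{p^i (y^i)^\top}{(p^i)^\top y^i}.
\end{align}
For $t_i > 0$ this is the usual formula. It preserves positive semidefiniteness, and the new matrix maps $y^i$ to $s^i$.

A \emph{schedule} is a finite sequence $\mu_0,\dots,\mu_{N-1}$ with $\mu_0 = 0$ and $\mu_{j+1} - \mu_j \in \{0,1\}$. It prescribes the memory sizes in Alg.\ \ref{algo:LBFGS}.

\begin{algorithm}
    \caption{L-BFGS method with a memory schedule}
    \label{algo:LBFGS}
    \begin{algorithmic}[1]
        \Require Initial point $z^0$, schedule $\mu_0,\dots,\mu_{N-1}$, parameters $0 < c_1 < c_2 < 1$, $0 < \sigma_L \leq \sigma_U$.
        \For{$l = 0,1,\dots$}
            \State Set $x^0 = z^l$ and take $g^0 \in D(x^0)$.
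            \For{$j = 0,\dots,N-1$}
                \State Choose a symmetric matrix $H_j^0$ with eigenvalues in $[\sigma_L,\sigma_U]$.
                \State Obtain $H_j$ from $H_j^0$ by applying \eqref{eq:BFGS} for $i = j - \mu_j,\dots,j-1$.
                \State Set $p^j = -H_j g^j$. If $p^j = 0$ then leave the inner loop.
                \State Find a Wolfe step $(t_j,g^{j+1})$. Set $x^{j+1} = x^j + t_j p^j$ and $y^j = g^{j+1} - g^j$.
            \EndFor
            \State Let $z^{l+1}$ be the last inner iterate (or any point where $f$ is not larger).
        \EndFor
    \end{algorithmic}
\end{algorithm}

The choice $H_j^0 = \id$ gives the unscaled L-BFGS direction, which the two-loop recursion (\cite{NW2006}, Algorithm 7.4) computes with $O((\mu_j + 1) n)$ operations. For $\mu_j = j$ and constant $H_j^0$, we recover the BFGS method with restarts. We call one execution of the inner loop a \emph{cycle} and the points $z^l$ the \emph{restart points}. The \emph{decrease} $\Delta \geq 0$ of a cycle is the difference of the objective values at its first and last iterate. For an iteration $j$ of a cycle, we denote
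\begin{align*}
    \delta_j := (g^j)^\top H_j g^j = -(g^j)^\top p^j, \qquad \nu_j := \dist\big(0, \aff\{g^{j - \mu_j},\dots,g^j\}\big).
\end{align*}
Since $H_j$ is positive semidefinite, $p^j \neq 0$ is equivalent to $\delta_j > 0$. In this case, \eqref{eq:W1} and \eqref{eq:W2} yield
\begin{align} \label{eq:basic}
    c_1 t_j \delta_j \leq \Delta \qquad \text{and} \qquad (p^j)^\top y^j \geq (1 - c_2) \delta_j.
\end{align}

\subsection{Piecewise differentiable functions}

We say that $f$ is a \emph{continuous selection} of the $\calC^1$-functions $f_1,\dots,f_m$ if it is continuous and $f(x) \in \{f_1(x),\dots,f_m(x)\}$ for all $x$. Such functions are locally Lipschitz (\cite{S2012}, Corollary 4.1.1). The \emph{essentially active set} $I_e(x)$ contains those indices $i$ for which $x$ lies in the closure of the interior of $\{f = f_i\}$. Thus $f(x) = f_i(x)$ for $i \in I_e(x)$, and $I_e(x) \subseteq I_e(\bar{x})$ for all $x$ close to $\bar{x}$. For $x \notin \Omega$ there is some $i \in I_e(x)$ with $\nabla f(x) = \nabla f_i(x)$ (\cite{U2002}, Proposition 2.24). Taking limits gives
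\begin{align} \label{eq:D_selection}
    D(x) = \{ \nabla f_i(x) : i \in I_e(x) \} \quad \forall x \in \R^n.
\end{align}

\section{Criticality of accumulation points} \label{sec:criticality}

In this section, we only assume that $f$ is locally Lipschitz. We will need the following condition at the accumulation point under consideration:

\begin{definition} \label{def:GP}
    The function $f$ is \emph{in general position at} $x$ if no proper subset of $D(x)$ has $0$ in its affine hull.
\end{definition}

This holds trivially if $0 \notin \aff D(x)$. Otherwise, consider a subset of $D(x)$ of minimal cardinality that has $0$ in its affine hull. It is affinely independent, and in general position it equals $D(x)$. With $d = \dim \partial f(x)$, we then have
\begin{align} \label{eq:simplex}
    D(x) = \{a_0,\dots,a_d\}, \qquad \sum_{i=0}^d \lambda_i a_i = 0, \qquad \sum_{i=0}^d \lambda_i = 1, \qquad \lambda_i \neq 0 \ \ \forall i,
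\end{align}
with unique \emph{multipliers} $\lambda_i$. The point $x$ is critical if and only if all of them are positive. Assumption (A2.1) in \cite{G2025} describes the critical case. The following example shows that the restarted BFGS method from \cite{G2025}, Section 4, can get stuck in the non-critical case:

\begin{example} \label{ex:restart}
    Let $f(x) = \max\{x_1, x_2, x_2 - 2x_1\}$ on $\R^2$. Any two of the three gradients are linearly independent, so $f$ is in general position everywhere. All three have a positive inner product with $(1,3)$, so there is no critical point. Take $H_j^0 = \id$ and the schedule $0,1,2$, i.e., restart the BFGS method every $m = 3$ iterations. For $c_1 \leq 1/6$ and any $\eta > 0$, the following is a cycle:
    \begin{align*}
        \begin{array}{c|ccccc}
            j & x^j & f(x^j) & g^j & p^j & t_j \\ \hline
            0 & \eta (32,28) & 32\eta & (1,0) & (-1,0) & 7\eta \\
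            1 & \eta (25,28) & 28\eta & (0,1) & (-1,-1) & 28\eta \\
            2 & \eta (-3,0) & 6\eta & (-2,1) & \eta (14,7) & 1/2 \\
            3 & \eta (4,7/2) & 4\eta & (1,0) & &
        \end{array}
    \end{align*}
    Indeed, $(g^1)^\top p^0 = 0$ gives $p^1 = -V_0 g^1$, and $V_1^\top g^2 = y^0$ gives $p^2 = -V_1 s^0 - s^1/2$. The values $t_j \delta_j$ are $7\eta$, $28\eta$, and $21\eta/2$, which shows \eqref{eq:W1}, and $(g^{j+1})^\top p^j \geq 0$ shows \eqref{eq:W2}. Since $x^3 = x^0/8$, repeating this cycle yields convergence to the non-critical point $0$.
\end{example}

To prevent this, we let the memory grow more slowly:

\begin{definition} \label{def:slow}
    A schedule is \emph{slow with memory} $M$ if $\mu_{N-1} = M$ and every $k \in \{0,\dots,M-1\}$ occurs at least $k+2$ times. For $d \leq M$, we denote the first index $j$ with $\mu_j = d$ by $j_d$.
\end{definition}

The shortest slow schedule is \eqref{eq:schedule}, with $N = (M+1)(M+2)/2$. Our proof is based on three lemmas. The first one holds for every schedule. It shows that when the decrease of a cycle is small, the matrix $H_j$ almost annihilates all gradient differences in its memory, even after older pairs have been discarded.

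\begin{lemma} \label{lem:memory}
    For $G, \nu > 0$ there is a constant $C$, depending only on $G$, $\nu$, $N$, $c_1$, $c_2$, $\sigma_L$, and $\sigma_U$, with the following property. Consider a cycle with decrease $\Delta \leq 1$ that reaches iteration $j \leq N-1$. Assume that $\|g^i\| \leq G$ for $i \leq j$ and $\nu_i \geq \nu$ for $i < j$. Then
    \begin{enumerate}[label=(\alph*)]
        \item $\|H_j\| \leq C$ and $\delta_j \geq \sigma_L \nu_j^2$,
        \item $\|H_j y^i\| \leq C \Delta$ for $j - \mu_j \leq i < j$,
        \item if also $\nu_j \geq \nu$, then $p^j \neq 0$, $t_j \leq C \Delta$, and $\|x^{j+1} - x^j\| \leq C \Delta$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    We use induction on $j$. All constants in the $O$-notation only depend on the listed quantities. By the induction hypothesis and \eqref{eq:basic}, every $r < j$ satisfies
    \begin{align} \label{eq:induction}
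        \|p^r\| = O(1), \qquad \|y^r\| \leq 2G, \qquad (p^r)^\top y^r \geq (1 - c_2) \sigma_L \nu^2, \qquad t_r = O(\Delta).
    \end{align}
    So $\|V_r\| = O(1)$, and the second summand in \eqref{eq:BFGS} is $O(\Delta)$. With $P := V_{j-1} \cdots V_{j - \mu_j}$ (and $P := \id$ if $\mu_j = 0$), we obtain
    \begin{align} \label{eq:H_split}
        H_j = P H_j^0 P^\top + E, \qquad \|P\| = O(1), \qquad \|E\| = O(\Delta),
    \end{align}
    where $E$ is positive semidefinite. \\
    \textbf{(a)} The bound on $\|H_j\|$ follows from \eqref{eq:H_split}. Multiplying a vector by $V_r^\top$ changes it by a multiple of $y^r$. Thus $P^\top g^j \in \aff\{g^{j - \mu_j},\dots,g^j\}$, and $\delta_j \geq \sigma_L \|P^\top g^j\|^2 \geq \sigma_L \nu_j^2$. \\
    \textbf{(b)} Let $j - \mu_j \leq i < r < j$. Since $r - \mu_r \leq j - \mu_j$, the pair $i$ was in the memory in iteration $r$. By the induction hypothesis, $(p^r)^\top y^i = -(g^r)^\top H_r y^i = O(\Delta)$. Together with \eqref{eq:induction}, this shows $V_r^\top y^i = y^i + O(\Delta)$. As $V_i^\top y^i = 0$, it follows that
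    \begin{align*}
        P^\top y^i = V_{j - \mu_j}^\top \cdots V_i^\top \big( V_{i+1}^\top \cdots V_{j-1}^\top y^i \big) = V_{j - \mu_j}^\top \cdots V_i^\top \big( y^i + O(\Delta) \big) = O(\Delta).
    \end{align*}
    Now (b) follows from \eqref{eq:H_split}. \\
    \textbf{(c)} By (a) we have $\delta_j \geq \sigma_L \nu^2$ and $\|p^j\| = O(1)$, so the claim follows from \eqref{eq:basic}.
\end{proof}

The second lemma describes the limit of a sequence of cycles whose decrease vanishes. (Sequences of this kind are also used in the proof of Theorem 2 in \cite{G2025}.) We denote the quantities of the $l$-th cycle by $x^{l,j}$, $g^{l,j}$, $\Delta_l$, and so on. The cycles share the schedule and the parameters, but do not have to belong to the same run. From now on, the constants in the $O$-notation are independent of $l$.

\begin{lemma} \label{lem:limit}
    Consider a sequence of cycles with $x^{l,0} \rightarrow \bar{x}$ and $\Delta_l \rightarrow 0$. After passing to a subsequence, there are $J \in \{0,\dots,N\}$ and $\bar{g}^0,\dots,\bar{g}^J \in D(\bar{x})$ such that, with $A_j := \aff\{\bar{g}^{j - \mu_j},\dots,\bar{g}^j\}$, the following holds:
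    \begin{enumerate}[label=(\alph*)]
        \item For $j \leq J$, we have $g^{l,j} \rightarrow \bar{g}^j$ and $\|x^{l,j} - x^{l,0}\| = O(\Delta_l)$.
        \item For $j < J$, we have $\inf_l \nu_{l,j} > 0$, and $-p^{l,j}/\delta_{l,j}$ converges to a vector $q^j$ with
        \begin{align} \label{eq:q}
            (q^j)^\top a = 1 \quad \forall a \in A_j, \qquad (q^j)^\top \bar{g}^{j+1} \leq c_2.
        \end{align}
        \item For $j < J$, the $\mu_j + 2$ vectors $\bar{g}^{j - \mu_j},\dots,\bar{g}^{j+1}$ are affinely independent.
        \item Either $J = N$ or $0 \in A_J$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    We construct the vectors recursively and pass to subsequences without changing the notation. Since $D$ is locally bounded with a closed graph, we can assume $g^{l,0} \rightarrow \bar{g}^0 \in D(\bar{x})$. Suppose that (a) holds up to the index $j$, and that (b) and (c) hold for all smaller indices. If $j = N$ or $0 \in A_j$, then we set $J := j$ and are done.

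    Otherwise, note that $\bar{g}^{j - \mu_j},\dots,\bar{g}^j$ are affinely independent. This is trivial for $j = 0$. For $j \geq 1$, it follows from (c) for $j - 1$, because $j - \mu_j \geq j - 1 - \mu_{j-1}$. The projection of $0$ onto the affine hull of a tuple is continuous at affinely independent tuples, so $\nu_{l,j} \rightarrow \dist(0,A_j) > 0$. After dropping finitely many $l$, Lemma \ref{lem:memory} therefore applies to iteration $j$, with $G$ and $\nu$ independent of $l$.

    By Lemma \ref{lem:memory}(c), the step is carried out and $\|x^{l,j+1} - x^{l,j}\| = O(\Delta_l)$. Hence $x^{l,j+1} \rightarrow \bar{x}$, and we can assume $g^{l,j+1} \rightarrow \bar{g}^{j+1} \in D(\bar{x})$. By Lemma \ref{lem:memory}(a), the vectors $q^{l,j} := -p^{l,j}/\delta_{l,j}$ are bounded, so we can assume $q^{l,j} \rightarrow q^j$. The definition of $\delta_{l,j}$, Lemma \ref{lem:memory}(b), and \eqref{eq:W2} give
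    \begin{align*}
        (q^{l,j})^\top g^{l,j} = 1, \qquad (q^{l,j})^\top y^{l,i} = O(\Delta_l) \quad (j - \mu_j \leq i < j), \qquad (q^{l,j})^\top g^{l,j+1} \leq c_2.
    \end{align*}
    Taking the limit yields \eqref{eq:q}. Since $c_2 < 1$, we have $\bar{g}^{j+1} \notin A_j$, which proves (c) for $j$.
\end{proof}

\begin{remark} \label{rem:exploration}
    Let $x^*$ be a minimum with $m$ pieces that satisfies (A2) in \cite{G2025}, and apply Lemma \ref{lem:limit} with $\bar{x} = x^*$, $N = m$, and $\mu_j = j$. Since $f$ is in general position at $x^*$, we get $J \geq m-1$, so $\bar{g}^0,\dots,\bar{g}^{m-1}$ are distinct. For the BFGS update with a fixed initial matrix, the conclusion of Theorem 2 in \cite{G2025} thus holds without the assumptions (B2.1) and (B2.2) made there.
\end{remark}

The third lemma contains the pivoting argument:

\begin{lemma} \label{lem:pivot}
    In the situation of Lemma \ref{lem:limit}, assume that the schedule is slow with memory $M \geq d := \dim \partial f(\bar{x})$.
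    \begin{enumerate}[label=(\alph*)]
        \item It holds $0 \in \aff \partial f(\bar{x})$.
        \item If $f$ is in general position at $\bar{x}$, then $\bar{x}$ is critical, $J = j_d$, and $D(\bar{x}) = \{\bar{g}^{J-d},\dots,\bar{g}^J\}$. Moreover, if $d \geq 1$, then every $j \in \{J-d-1,\dots,J-1\}$ satisfies
        \begin{align} \label{eq:round}
            \mu_j = d-1, \qquad D(\bar{x}) = \{\bar{g}^{j-d+1},\dots,\bar{g}^{j+1}\}, \qquad (q^j)^\top \bar{g}^{j+1} < 0.
        \end{align}
    \end{enumerate}
\end{lemma}
\begin{proof}
    \textbf{(a)} If $J > j_d$, then Lemma \ref{lem:limit}(c) with $j = j_d$ would yield $d+2$ affinely independent vectors in the $d$-dimensional space $\aff D(\bar{x})$. Thus $J \leq j_d < N$, and Lemma \ref{lem:limit}(d) shows $0 \in A_J \subseteq \aff \partial f(\bar{x})$. \\
    \textbf{(b)} By (a), the set $D(\bar{x})$ has the form \eqref{eq:simplex}. Since $0 \in A_J$, general position implies $\{\bar{g}^{J - \mu_J},\dots,\bar{g}^J\} = D(\bar{x})$. This requires $\mu_J \geq d$, so $J = j_d$ and $\mu_J = d$. If $d = 0$, then $D(\bar{x}) = \{0\}$ and we are done.

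    Let $d \geq 1$ and $j \in \{J-d-1,\dots,J-1\}$. Since the schedule is slow, we have $\mu_j = d-1$. By Lemma \ref{lem:limit}(c), the $d+1$ vectors $\bar{g}^{j-d+1},\dots,\bar{g}^{j+1}$ are distinct, so they make up $D(\bar{x})$. Let $k$ be the index with $\bar{g}^{j+1} = a_k$. Then $a_i \in A_j$ for all $i \neq k$. Multiplying $\sum_i \lambda_i a_i = 0$ by $q^j$ and using \eqref{eq:q}, we obtain $(1 - \lambda_k) + \lambda_k (q^j)^\top a_k = 0$, i.e.,
    \begin{align} \label{eq:sign}
        \lambda_k \big( 1 - (q^j)^\top a_k \big) = 1.
    \end{align}
    Since $(q^j)^\top a_k \leq c_2 < 1$, this implies $\lambda_k > 0$. As $j$ runs through its $d+1$ values, $\bar{g}^{j+1}$ runs through $\bar{g}^{J-d},\dots,\bar{g}^J$, which is all of $D(\bar{x})$. Hence all multipliers are positive and $\bar{x}$ is critical. In particular $\lambda_k < 1$, so \eqref{eq:sign} gives $(q^j)^\top a_k = 1 - 1/\lambda_k < 0$.
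\end{proof}

This leads to our first main result:

\begin{theorem} \label{thm:criticality}
    Let $f$ be locally Lipschitz. Let $(z^l)_l$ be an infinite sequence generated by Alg.\ \ref{algo:LBFGS} with a slow schedule with memory $M$ and with arbitrary Wolfe steps. Let $\bar{x}$ be an accumulation point of $(z^l)_l$ with $\dim \partial f(\bar{x}) \leq M$. Then $0 \in \aff \partial f(\bar{x})$. If $f$ is in general position at $\bar{x}$, then $0 \in \partial f(\bar{x})$.
\end{theorem}
\begin{proof}
    The sequence $(f(z^l))_l$ is nonincreasing and has $f(\bar{x})$ as an accumulation point, so it converges. Thus $0 \leq \Delta_l \leq f(z^l) - f(z^{l+1}) \rightarrow 0$. Apply Lemma \ref{lem:limit} and Lemma \ref{lem:pivot} to a subsequence of cycles whose initial points converge to $\bar{x}$.
\end{proof}

The condition on the dimension always holds for $M = n$. For a continuous selection of $m$ functions, it also holds for $M = m-1$, regardless of $n$. We record two consequences, of which the second does not require general position:

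\begin{corollary} \label{cor:values}
    Assume that $\calL(z^0)$ is bounded and that the schedule is slow with memory $M \geq \dim \partial f(x)$ for all $x \in \calL(z^0)$.
    \begin{enumerate}[label=(\alph*)]
        \item If $f$ is convex and in general position at all non-minimal points of $\calL(z^0)$, then $f(z^l) \rightarrow \min f$.
        \item If $f$ is semialgebraic, then $\lim_l f(z^l)$ belongs to a finite set that only depends on $f$. In particular, there is some $\eps > 0$, depending only on $f$, such that $f(z^0) < \min f + \eps$ implies $f(z^l) \rightarrow \min f$.
    \end{enumerate}
\end{corollary}
\begin{proof}
    There is an accumulation point $\bar{x} \in \calL(z^0)$, and $f(z^l) \rightarrow f(\bar{x})$. Critical points of convex functions are minimal, so (a) follows from Theorem \ref{thm:criticality}.

    For (b), we use the projection formula of \cite{BDLS2007}: the space $\R^n$ can be partitioned into finitely many semialgebraic $\calC^n$-manifolds $X$ such that $f|_X$ is $\calC^n$ and, for $x \in X$, the orthogonal projection onto the tangent space of $X$ at $x$ maps all of $\partial f(x)$ to the gradient of $f|_X$ at $x$. The same is then true for $\aff \partial f(x)$. So by Theorem \ref{thm:criticality}, $f(\bar{x})$ is a critical value of one of the functions $f|_X$. By Sard's theorem \cite{S1942}, these values form a null set in $\R$. This set is semialgebraic and therefore finite.
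\end{proof}

\section{Speed of convergence} \label{sec:rates}

We now turn to continuous selections and show that the iteration $j_d$, which follows the pivots, makes as much progress as a gradient step would for a smooth function. For $x \in \R^n$, consider the system
\begin{align} \label{eq:KKT}
    \sum_{i \in I_e(x)} \lambda_i \nabla f_i(x) = 0, \qquad \sum_{i \in I_e(x)} \lambda_i = 1.
\end{align}

\begin{assumA}
    The function $f$ is a continuous selection of $\calC^1$-functions $f_1,\dots,f_m$ with locally Lipschitz gradients, $\calL(z^0)$ is bounded, and the schedule is slow with memory $M$. For every $x \in \calL(z^0)$, we have $\dim \partial f(x) \leq M$, and no solution $\lambda$ of \eqref{eq:KKT} has a zero entry.
\end{assumA}

By \eqref{eq:D_selection}, (A) implies general position on $\calL(z^0)$. If \eqref{eq:KKT} is solvable at some $x \in \calL(z^0)$, then the vectors $\nabla f_i(x)$, $i \in I_e(x)$, are affinely independent and, in particular, distinct. (Otherwise, adding a multiple of an affine dependence to $\lambda$ would produce a zero entry.) The key estimate of this section is the following:

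\begin{lemma} \label{lem:certificate}
    Assume (A) and consider a sequence of cycles with $x^{l,0} \rightarrow \bar{x} \in \calL(z^0)$ and $\Delta_l \rightarrow 0$. Then \eqref{eq:KKT} has a positive solution $\lambda$ at $\bar{x}$, and $d := \dim \partial f(\bar{x}) = |I_e(\bar{x})| - 1$. The subsequence in Lemma \ref{lem:limit} can be chosen such that:
    \begin{enumerate}[label=(\alph*)]
        \item There are indices $i_0,\dots,i_J \in I_e(\bar{x})$, independent of $l$, with $i_j \in I_e(x^{l,j})$ and $g^{l,j} = \nabla f_{i_j}(x^{l,j})$. They satisfy $\{i_{J-d},\dots,i_J\} = I_e(\bar{x})$.
        \item There are convex weights $\lambda^l \rightarrow \lambda$ such that $v^l := \sum_{j = J-d}^J \lambda^l_{i_j} g^{l,j}$ satisfies $\|v^l\|^2 = O(\Delta_l)$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    The statements about $\lambda$ and $d$ follow from Lemma \ref{lem:pivot} and the discussion above. \\
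    \textbf{(a)} The indices exist by \eqref{eq:D_selection}, since $I_e(x^{l,j}) \subseteq I_e(\bar{x})$ for large $l$ and there are only finitely many choices. We have $\bar{g}^j = \nabla f_{i_j}(\bar{x})$, so the last claim follows from Lemma \ref{lem:pivot}(b). \\
    \textbf{(b)} Let $v^l$ be the element of smallest norm in $\aff\{g^{l,J-d},\dots,g^{l,J}\}$. By affine independence of the limits, its barycentric coordinates $\lambda^l$ converge to $\lambda$, so they are positive for large $l$. Parts (a) and (b) of Lemma \ref{lem:memory} apply to iteration $J$ with a constant independent of $l$. In particular $\sigma_L \|v^l\|^2 \leq \delta_{l,J}$, so it suffices to show $\delta_{l,J} = O(\Delta_l)$.

    Assume that this is false. Then along a subsequence, $\delta_{l,J} > 0$ and $\Delta_l/\delta_{l,J} \rightarrow 0$. We omit the index $l$. By \eqref{eq:basic} we have $t_J \rightarrow 0$. Since $p^J$ is bounded, $x^{J+1} \rightarrow \bar{x}$. By (a), for large $l$ there is some $r \in \{J-d,\dots,J\}$ with $g^{J+1} = \nabla f_{i_r}(x^{J+1})$, i.e., the method returns to a piece that is still in its memory. Let $L$ be a Lipschitz constant of all $\nabla f_i$ around $\bar{x}$. By \eqref{eq:basic},
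    \begin{align*}
        (1 - c_2) \delta_J
        &\leq (g^{J+1} - g^r)^\top p^J + (g^r - g^J)^\top p^J \\
        &\leq L t_J \|p^J\|^2 + L \|x^J - x^r\| \|p^J\| + \sum_{i = r}^{J-1} (H_J y^i)^\top g^J.
    \end{align*}
    The first summand is $O(\Delta)$, because $t_J \|p^J\|^2 \leq \|H_J\| t_J \delta_J \leq \|H_J\| \Delta / c_1$. The second one is $O(\Delta)$ by Lemma \ref{lem:limit}(a), and the third one by Lemma \ref{lem:memory}(b). Thus $\delta_J = O(\Delta)$, which is a contradiction.
\end{proof}

To state the resulting rates, we need two more notions. The \emph{Goldstein subdifferential} \cite{G1977} is $\partial_\eps f(x) := \conv \bigcup_{\|x' - x\| \leq \eps} \partial f(x')$, and $x$ is \emph{$(\eps,\eps')$-Goldstein critical} if $\dist(0,\partial_\eps f(x)) \leq \eps'$. For a nonempty set $S \subseteq \{1,\dots,m\}$, let $\Lambda_S := \{\lambda \in \R^S : \sum_i \lambda_i = 1\}$ and
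\begin{align*}
    F_S : \R^n \times \Lambda_S \rightarrow \R^n \times \R^{|S|-1}, \quad
    (x,\lambda) \mapsto \Big( \sum_{i \in S} \lambda_i \nabla f_i(x), \ \big( f_i(x) - f_{\min S}(x) \big)_{i \in S \setminus \{\min S\}} \Big).
\end{align*}
The domain and the target space have the same dimension. If the $f_i$ are $\calC^2$, then we call a critical point $x$ \emph{nondegenerate} if the derivative of $F_{I_e(x)}$ is nonsingular at $(x,\lambda)$, where $\lambda$ solves \eqref{eq:KKT}. Such a point does not have to be a local minimum.

\begin{theorem} \label{thm:rates}
    Assume (A) and let $(z^l)_l$ be generated by Alg.\ \ref{algo:LBFGS} with arbitrary Wolfe steps.
    \begin{enumerate}[label=(\alph*)]
        \item There is some $C > 0$ such that every cycle starting at a point $x^0 \in \calL(z^0)$ satisfies
        \begin{align} \label{eq:sufficient_decrease}
            \dist\big(0, \partial_{C \Delta} f(x^0)\big)^2 \leq C \Delta.
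        \end{align}
        In particular, for every $\eps > 0$ there is some $l \leq C (f(z^0) - \min f) \eps^{-2}$ such that $z^l$ is $(\eps^2,\eps)$-Goldstein critical.
        \item If $f$ is convex, then $f(z^l) - \min f = O(1/l)$. Assume that, in addition, $f(x) - \min f \geq \kappa \dist(x,X^*)^2$ on $\calL(z^0)$, where $\kappa > 0$ and $X^*$ is the set of minimal points. Then there is some $\theta < 1$ with $f(z^{l+1}) - \min f \leq \theta (f(z^l) - \min f)$ for all $l$.
        \item If the $f_i$ are $\calC^2$ and all critical points in $\calL(z^0)$ are nondegenerate, then $f(z^l)$ converges Q-linearly to a limit $\bar{f}$. The distance of $z^l$ to the set $Z$ of critical points with value $\bar{f}$ converges R-linearly to zero.
    \end{enumerate}
\end{theorem}
\begin{proof}
    \textbf{(a)} Assume that there is no such $C$. Then for every $l \in \N$, there is a cycle starting in $\calL(z^0)$ with $\dist(0,\partial_{l \Delta_l} f(x^{l,0}))^2 > l \Delta_l$. The left-hand side is at most $\|g^{l,0}\|^2$, which is bounded, so $\Delta_l \rightarrow 0$. By compactness, a subsequence of $(x^{l,0})_l$ converges. By Lemma \ref{lem:limit}(a) and Lemma \ref{lem:certificate}(b), there is some $K$ such that $v^l \in \partial_{K \Delta_l} f(x^{l,0})$ and $\|v^l\|^2 \leq K \Delta_l$ for infinitely many $l$. For $l \geq K$ this is a contradiction. The second claim follows since, along a run, one of the first $k$ cycles has a decrease of at most $(f(z^0) - \min f)/k$. \\
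    \textbf{(b)} Let $e_l := f(z^l) - \min f$, so that $\Delta_l \leq e_l - e_{l+1} \leq e_0$. Let $G$ be a Lipschitz constant of $f$ on an open ball that contains all points within distance $C e_0$ of $\calL(z^0)$. Let $x^* \in X^*$ be closest to $z^l$. For $\|x - z^l\| \leq C \Delta_l$ and $g \in \partial f(x)$, convexity gives
    \begin{align*}
        \min f \geq f(x) + g^\top (x^* - x) \geq f(z^l) + g^\top (x^* - z^l) - 2 G C \Delta_l.
    \end{align*}
    Taking convex combinations and using \eqref{eq:sufficient_decrease}, we obtain
    \begin{align} \label{eq:convex_bound}
        e_l \leq \sqrt{C \Delta_l} \, \dist(z^l,X^*) + 2 G C \Delta_l.
    \end{align}
    Since $\Delta_l$ and $\dist(z^l,X^*)$ are bounded, there is some $C' > 0$ with $e_l^2 \leq C' (e_l - e_{l+1})$. As long as $e_{l+1} > 0$, this implies $1/e_{l+1} \geq 1/e_l + 1/C'$, so $e_l \leq C'/l$. Under quadratic growth, the first summand in \eqref{eq:convex_bound} is at most $\sqrt{C \Delta_l e_l/\kappa} \leq e_l/2 + C \Delta_l/(2\kappa)$. Hence $e_l \leq (C/\kappa + 4GC)(e_l - e_{l+1})$, which yields the linear rate. \\
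    \textbf{(c)} Let $\bar{f} := \lim_l f(z^l)$ and $e_l := f(z^l) - \bar{f}$. All accumulation points of $(z^l)_l$ lie in $Z$ by Theorem \ref{thm:criticality}. We claim that there is some $K > 1$ with
    \begin{align} \label{eq:error_bound}
        e_l + \dist(z^l,Z)^2 \leq K \Delta_l \quad \text{for all large } l.
    \end{align}
    Since $\Delta_l \leq e_l - e_{l+1}$, this gives $e_{l+1} \leq (1 - 1/K) e_l$ and $\dist(z^l,Z)^2 \leq K e_l$, as required.

    If the claim is false, then there is a subsequence $(l_k)_k$ along which the left-hand side of \eqref{eq:error_bound} exceeds $k \Delta_{l_k}$. Pass to a further subsequence that converges to some $\bar{x} \in Z$ and has the properties in Lemma \ref{lem:certificate}. Let $S := I_e(\bar{x})$. Every $f_i$, $i \in S$, agrees with $f$ at a point within distance $O(\Delta_l)$ of $z^l$. Together with Lemma \ref{lem:certificate}(b), this shows
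    \begin{align*}
        f_i(z^l) = f(z^l) + O(\Delta_l) \quad \forall i \in S, \qquad \sum_{i \in S} \lambda_i^l \nabla f_i(z^l) = v^l + O(\Delta_l).
    \end{align*}
    So $\|F_S(z^l,\lambda^l)\|^2 = O(\Delta_l)$. Since $(z^l,\lambda^l) \rightarrow (\bar{x},\lambda)$ and $F_S(\bar{x},\lambda) = 0$, nondegeneracy implies $\|z^l - \bar{x}\|^2 = O(\Delta_l)$. The function $\sum_{i \in S} \lambda_i f_i$ has the value $\bar{f}$ and a vanishing gradient at $\bar{x}$, so
    \begin{align*}
        e_l = \sum_{i \in S} \lambda_i f_i(z^l) - \bar{f} + O(\Delta_l) = O(\|z^l - \bar{x}\|^2) + O(\Delta_l) = O(\Delta_l).
    \end{align*}
    This contradicts the choice of the subsequence.
\end{proof}

If the line search does not overshoot, then the pivots have a second effect: each of them moves the iterate onto a kink, and the following ones stay on it up to a second-order error. When $n+1$ pieces meet at the limit, which is the generic form of a sharp minimum of a max-function, this gives quadratic convergence.

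\begin{theorem} \label{thm:quadratic}
    Assume (A), and assume that $z^l \rightarrow \bar{x}$ with $|I_e(\bar{x})| = n+1$. If the Wolfe steps in the iterations with $\mu_j = n-1$ do not overshoot, then there is some $C > 0$ such that
    \begin{align*}
        f(z^{l+1}) - f(\bar{x}) \leq C \big( f(z^l) - f(\bar{x}) \big)^2 \quad \text{for all large } l.
    \end{align*}
\end{theorem}
\begin{proof}
    We have $\Delta_l \leq f(z^l) - f(\bar{x})$. It therefore suffices to show that every subsequence has a further subsequence along which $f(z^{l+1}) - f(\bar{x}) = O(\Delta_l^2)$. We take the one from Lemma \ref{lem:certificate}, where now $d = n$. We assume that $l$ is large and omit it from the notation. \\
    \textbf{Part 1:} Fix $r \in \{J-n,\dots,J-1\}$ and let $S_r := \{i_{r-n+1},\dots,i_r\}$. By \eqref{eq:round}, we have $\mu_r = n-1$ and $I_e(\bar{x}) = S_r \cup \{i_{r+1}\}$. Every point $x$ of the segment from $x^r$ to $x^{r+1}$ is within distance $O(\Delta)$ of $x^0,\dots,x^J$. By Lipschitz continuity of the gradients and Lemma \ref{lem:memory}(b),
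    \begin{align} \label{eq:slopes}
        \nabla f_{i_j}(x)^\top p^r = (g^j)^\top p^r + O(\Delta) = -\delta_r + O(\Delta) \quad \text{for } r-n+1 \leq j \leq r,
    \end{align}
    uniformly on the segment. In contrast, $\nabla f_{i_{r+1}}(x)^\top p^r / \delta_r$ converges uniformly to $-(q^r)^\top \bar{g}^{r+1}$, which is positive by \eqref{eq:round}. So $f_{i_{r+1}}$ increases strictly along the segment.

    Let $t_r > 0$. If $f$ differed from all $f_i$, $i \in S_r$, at some point of the segment, then it would equal $f_{i_{r+1}}$ around that point, and the step would overshoot. Thus, on the segment, $f$ is a continuous selection of the functions $f_i$, $i \in S_r$. By \eqref{eq:slopes}, the Lipschitz function $\tau \mapsto f(x^r + \tau p^r)$ has the derivative $-\delta_r + O(\Delta)$ almost everywhere on $[0,t_r]$. Since $t_r = O(\Delta)$ by Lemma \ref{lem:memory}(c), integration yields
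    \begin{align} \label{eq:gaps}
        (f - f_i)(x^{r+1}) = (f - f_i)(x^r) + O(\Delta^2) \quad \forall i \in S_r.
    \end{align}
    For $t_r = 0$, \eqref{eq:gaps} is trivial. \\
    \textbf{Part 2:} Let $j \in \{J-n,\dots,J\}$. Then $(f - f_{i_j})(x^j) = 0$, and $i_j \in S_r$ for all $r \in \{j,\dots,J-1\}$. By \eqref{eq:gaps} and Lemma \ref{lem:certificate}(a), we get $(f - f_i)(x^J) = O(\Delta^2)$ for all $i \in I_e(\bar{x})$. The map $x \mapsto (f_i(x) - f_{i_J}(x))_{i \in I_e(\bar{x}) \setminus \{i_J\}}$ vanishes at $\bar{x}$, and its Jacobian there is nonsingular by affine independence. Since $x^J \rightarrow \bar{x}$, it follows that $\|x^J - \bar{x}\| = O(\Delta^2)$. Hence $f(z^{l+1}) - f(\bar{x}) \leq f(x^J) - f(\bar{x}) = O(\Delta^2)$.
\end{proof}

\section{The role of general position} \label{sec:generic}

In this section, we first show that our assumptions are generic. Let $f_1,\dots,f_m : \R^n \rightarrow \R$ be arbitrary $\calC^2$-functions and let $T_1,\dots,T_k$ be nonempty subsets of $\{1,\dots,m\}$. For $v \in \R^n$ and $b \in \R^m$, consider the max-min function
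\begin{align} \label{eq:maxmin}
    f^{v,b}(x) := v^\top x + \max_{1 \leq r \leq k} \ \min_{i \in T_r} \big( f_i(x) + b_i \big),
\end{align}
which is a continuous selection of the functions $x \mapsto f_i(x) + b_i + v^\top x$. This class contains all finite max-functions. The proof of the following result uses Sard's theorem in the way that is standard in nonlinear programming \cite{SR1979}.

\begin{theorem} \label{thm:generic}
    For almost every $(v,b) \in \R^n \times \R^m$, the following holds. Apply Alg.\ \ref{algo:LBFGS} to $f^{v,b}$ with any initial point whose level set is bounded, any slow schedule with memory $M \geq \min\{n,m-1\}$, and arbitrary Wolfe steps. Then $(z^l)_l$ converges R-linearly to a critical point of $f^{v,b}$.
\end{theorem}
\begin{proof}
    \textbf{Part 1:} For nonempty $S \subseteq \{1,\dots,m\}$, let $F_S$ be the map from Section \ref{sec:rates} for the unperturbed functions, and let $\pi_S(v,b) := (v,(b_i - b_{\min S})_{i \in S \setminus \{\min S\}})$. The corresponding map for the perturbed functions is $F_S + \pi_S(v,b)$. So if $\lambda$ solves \eqref{eq:KKT} for $f^{v,b}$ at $x$ and $S = I_e(x)$, then
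    \begin{align} \label{eq:perturbed}
        F_S(x,\lambda) = -\pi_S(v,b).
    \end{align}
    Since $F_S$ is a $\calC^1$-map between spaces of equal dimension, its critical values form a null set \cite{S1942}, and it maps null sets to null sets. In particular, the image of the set of all $(x,\lambda)$ for which $\lambda$ has a zero entry is a null set. The map $\pi_S$ is linear and surjective, and there are finitely many $S$. Hence, for almost every $(v,b)$, no solution of \eqref{eq:KKT} has a zero entry, and all critical points are nondegenerate. \\
    \textbf{Part 2:} We show that distinct critical points have distinct values for almost every $(v,b)$. Cover the regular points of each $F_S$ by countably many open sets on which $F_S$ is a diffeomorphism. Each of them yields a $\calC^1$-branch $(v,b) \mapsto (x,\lambda)$ of solutions of \eqref{eq:perturbed}, defined on an open set. Along a branch, the common value of the perturbed functions with indices in $S$ is
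    \begin{align*}
        \omega(v,b) = v^\top x + \sum_{i \in S} \lambda_i (f_i(x) + b_i).
    \end{align*}
    By \eqref{eq:perturbed}, the right-hand side is stationary with respect to $(x,\lambda) \in \R^n \times \Lambda_S$, so $\nabla_v \omega = x$. For two branches, the set of all $(v,b)$ with $\omega = \omega'$ and $x \neq x'$ is therefore a $\calC^1$-hypersurface. The union of these countably many sets is a null set. \\
    \textbf{Part 3:} Let $(v,b)$ lie outside the null sets from Parts 1 and 2. By \eqref{eq:D_selection}, we have $\dim \partial f^{v,b}(x) \leq \min\{n,m-1\}$ for all $x$, so (A) holds. Theorem \ref{thm:rates}(c) applies, and the set $Z$ is a singleton.
\end{proof}

The final example shows that Theorem \ref{thm:criticality} is false without general position, already for four linear pieces on $\R^2$ and for arbitrarily large $M$. It uses a device from the smooth counterexamples in \cite{D2002,D2026}: if $(g^j)^\top s^{j-1} = 0$, then the secant equation implies $(y^{j-1})^\top p^j = 0$, which determines the search ray in $\R^2$.

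\begin{example} \label{ex:pentagon}
    Let $\varphi = (1 + \sqrt{5})/2$ and
    \begin{align*}
        f(x) = \max\{ \varphi |x_1| + x_2, \ \varphi^2 x_2 - |x_1| \}.
    \end{align*}
    This function is positively homogeneous and invariant under $R := \diag(-1,1)$. For $x_1 > 0$, its gradient is $a := (\varphi,1)$ if $x_2 < \varphi x_1$, and $b := (-1,\varphi^2)$ if $x_2 > \varphi x_1$. All gradients have a positive second component, so there is no critical point. Let $H_j^0 = H^0 := \diag(\varphi,1)$ for all $j$. (Rescaling $x_1$ turns this into the identity.) From $\varphi^2 = \varphi + 1$ we get
    \begin{align} \label{eq:pentagon}
        b^\top H^0 a = 0, \qquad b - a = \varphi R a, \qquad R a - b = -\varphi^{-1} R b.
    \end{align}
    For small $\eps > 0$, define $u$ and $w$ by $a^\top u = b^\top w = 1$ and $b^\top u = (Ra)^\top w = \eps$. As $\eps \rightarrow 0$, we have $u \rightarrow (\varphi^2,1)/(2\varphi^2)$, $w \rightarrow (1,\varphi)/(2\varphi)$, and $b^\top R u \rightarrow 1$. Moreover, $w_2 - \varphi w_1 = \eps > 0$. Thus $\nabla f(u) = a$, $\nabla f(w) = b$, and $f(u) = f(w) = 1$. Consider the steps
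    \begin{align*}
        \text{(I) } u \rightarrow \eps w, \qquad \text{(II) } w \rightarrow \eps R u, \qquad \text{(III) } u \rightarrow \frac{\eps}{b^\top R u} R u.
    \end{align*}
    The steps (I) and (III) are orthogonal to $b$, and (II) is orthogonal to $Ra$. In all three, the actual and the predicted decrease are $1 + O(\eps)$, so \eqref{eq:W1} holds for any $c_1 < 1$ if $\eps$ is small. The inner product of the step with the new gradient is $0$ in (I) and (II), and tends to $1/\varphi$ in (III). So \eqref{eq:W2} holds as well.

    By \eqref{eq:pentagon}, the search ray at $u$ for memory size zero is the one of (I) and (III). For any positive memory size, and up to scaling and reflection by $R$, the ray after (I) is the one of (II), and the ray after (II) is the one of (I). Now take any slow schedule of odd length that begins with $0,0,1$. Then (III), (I), (II), (I), (II), \dots, (I), (II) is a cycle that leads from $u$ to a small positive multiple of $u$ or $Ru$. Repeating it yields convergence to the non-critical point $0$.
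\end{example}

\section{Discussion and outlook} \label{sec:outlook}

We showed that the L-BFGS method with a slow memory schedule is globally convergent for piecewise differentiable functions in general position, provided that the level set is bounded and the maximal memory size is at least the dimension of the subdifferentials. Two mechanisms are responsible. Remembering pairs, as described in \cite{G2025}, places zero in the affine hull of the limiting gradients. Discarding them in the order of their age places zero in the convex hull.

Several questions remain open:
\begin{itemize}
    \item For sums of max-functions, the subdifferentials are typically not simplices, and Corollary \ref{cor:values}(b) leaves finitely many objective values at which the method could stall. The function in Example \ref{ex:pentagon} is nonconvex. We do not know whether some schedule works for all convex piecewise linear functions on $\R^n$.
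    \item A cycle has at least $(M+1)(M+2)/2$ iterations, although the sign test in Lemma \ref{lem:pivot} only uses $d+1$ of them. Estimating $d$ from the values $\delta_j$ might lead to cycles of length $O(d)$.
    \item Our constants are obtained by compactness, and we have not bounded the number of function evaluations in the line searches. Explicit bounds, as well as numerical experiments in finite precision, are needed to judge the practical value of the method.
    \item The usual scaling $H_j^0 = ((s^{j-1})^\top y^{j-1}/\|y^{j-1}\|^2) \id$ tends to zero along short steps across a kink, so Lemma \ref{lem:memory} does not apply to it. In view of \cite{AO2021}, it would be interesting to know how fast $\sigma_L$ may vanish without losing Theorem \ref{thm:criticality}.
\end{itemize}

\end{document}
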